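# Learning Spectrahedra from Uniform Samples: Convex Filtering and a Matching Statistical Query Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a convex body in $\mathbb R^n$ from uniform samples takes exponentially many samples in general. For bodies with a short description the obstacle is computational, and to our knowledge no $2^{o(n)}$-time learner was known even for intersections of polynomially many ellipsoids. We give an algorithm that learns every spectrahedron, that is, every body defined by an $m\times m$ linear matrix inequality, to relative volume error $\varepsilon$ in time $\exp(\sqrt{n/\varepsilon}\cdot\mathrm{polylog}(mn/\varepsilon))$. Its basic step is a semidefinite program that accepts as many test points as it can against an adversarial convex penalty. Heavy tails on one side of the spectrum make a direct use of this step too expensive. We remove them by first filtering the data against their own mirror image. The exponent is optimal up to logarithms for statistical query algorithms, which need $\exp(\Omega(\sqrt{n/\varepsilon}))$ queries or inverse tolerance already for bodies cut out by $O(n)$ convex quadratic inequalities. Under standard lattice assumptions, these bodies have no polynomial-time learner of any kind, although polynomially many samples determine them.

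## 1 Introduction

A basic problem in unsupervised learning is to recover a convex body $K\subset\mathbb R^n$ from points drawn uniformly from it. Frieze, Jerrum and Kannan (1996) raised this problem and solved it for parallelepipeds. Anderson, Goyal and Rademacher (2013) solved it for simplices. For general bodies, Goyal and Rademacher (2009) proved that $2^{\Omega(\sqrt{n/\varepsilon})}$ samples are necessary. They noted that no matching upper bound was known, and asked about efficient learning when $K$ has a short description, namely polynomially many facets.

Many natural bodies have a short description but a curved boundary. Examples are intersections of ellipsoids, feasible regions of second-order cone programs, and the set of correlation matrices. All of these are *spectrahedra*. They have no short list of facets to search for, and the convex hull of subexponentially many samples is far too small. This leaves the following question.

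<p align="center"><i>How much computation does it take to learn a body defined by<br>quadratic or semidefinite constraints from uniform samples?</i></p>

Without negative examples, the danger is a hypothesis that fits the data while most of its volume lies where no data were seen. We let an adversary point out such regions by a convex polynomial that is small on the data. The resulting game reduces to one convex minimization. Its solution defines a convex set, so we can sample from the new hypothesis and repeat.

### 1.1 Our Contributions

**A subexponential learner for all spectrahedra.** Algorithm 2 learns any spectrahedron of size $m$ in time $\exp(\sqrt{n/\varepsilon}\cdot\mathrm{polylog}(mn/\varepsilon))$ and returns a convex body (Theorem 5.1). It assumes no symmetry, margin or conditioning. Its main new ingredient is a bootstrap that alternates two steps. A polynomial filter lowers a tail probability at one scale, and log-concavity extends the gain to all larger scales.

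**A matching statistical query lower bound.** For every $\varepsilon\in[1/n,1/4]$, statistical query (SQ) learners need $\exp(\Omega(\sqrt{n/\varepsilon}))$ queries or inverse tolerance (Theorem 5.4). The hard bodies are defined by $O(n)$ convex quadratic inequalities. The two exponents agree in both $n$ and $\varepsilon$, up to logarithmic factors.

**Limits for arbitrary algorithms.** Bodies of the same kind cannot be learned in polynomial time under standard lattice assumptions (Theorem 5.5). We also show that general convex bodies need $e^{\Omega(n)}$ uniform samples (Proposition 5.6), so Theorem 5.1 cannot extend to all bodies.

### 1.2 Related Works

**Learning bodies from uniform samples.** Besides the works above, Eldan (2011) showed that polynomially many samples do not determine the volume of a general convex body. His lower bound and that of Goyal and Rademacher are information-theoretic, so they cannot apply to bodies with descriptions of polynomial size. Our Theorems 5.4 and 5.5 do apply to such bodies. We borrow the use of Cartesian products to amplify distances from Goyal and Rademacher.

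**Learning from labeled examples.** Klivans, O'Donnell and Servedio (2008) learn every convex set under the Gaussian distribution in time $n^{O(\sqrt n)}$ for constant error. Diakonikolas, Kane, Ma, Ren and Tran (2026) learn intersections of $s$ quadratic threshold functions under the Gaussian, with dependence $n^{O(s)}$ on the dimension. Alman, Patel and Servedio (2026) give a subexponential learner for functions of a few halfspaces, and Patel and Vempala (2026) give one for polyhedra with a margin. These results rely on a Gaussian reference measure or on finitely many halfspaces. Neither is available here.

**Polynomial methods.** Chebyshev polynomials are a standard way to exploit a margin (Klivans and Servedio, 2008). Kanade and Thaler (2014) use one-sided approximations with a hinge loss for reliable learning. Filtering a test distribution against a trusted one appears in Goldwasser et al. (2020) and, with polynomial tests, in Goel et al. (2024). Sos-convexity is due to Helton and Nie (2010), and Magnani, Lall and Boyd (2005) proposed enclosing data in sublevel sets of such polynomials.

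**Hidden-direction lower bounds.** Our hard instances hide a periodic pattern in a random direction. This follows Diakonikolas, Kane and Stewart (2017) and Bruna et al. (2021). The additional difficulty is to realize the pattern by the uniform distribution on a convex body with few constraints.

## 2 Preliminaries of Learning Convex Bodies

We write $|\cdot|$ for the Euclidean norm, $B$ for the unit ball, and $\|\cdot\|$ for the operator norm. A convex body is a compact convex set with nonempty interior. It is *isotropic* if its uniform distribution has mean zero and identity covariance. Throughout, $n,m\ge2$ and $0<\varepsilon\le1/2$.

**Spectrahedra.** A convex body $K$ is a spectrahedron of size $m$ if
$$K=\{x: H_0+x_1H_1+\dots+x_nH_n\succeq0\}$$
for real symmetric $m\times m$ matrices $H_i$. By Schur complements, a body defined by $s$ convex quadratic inequalities is a spectrahedron of size $s(n+1)$.

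**Learning protocol.** The learner knows $n,m,\varepsilon$ and receives independent samples from the uniform distribution $P$ on $K$. Running time counts arithmetic operations on real numbers. An SQ learner with tolerance $\tau$ receives no samples (Kearns, 1998). It adaptively submits functions $\phi:\mathbb R^n\to[-1,1]$ and gets values within $\tau$ of $\mathbb E_P\phi$.

**Performance metric.** The error of a hypothesis $\widehat K$ is
$$\mathrm{err}(\widehat K)=\mathrm{vol}(\widehat K\,\triangle\,K)/\mathrm{vol}(K).$$
It upper bounds the total variation distance between the two uniform distributions. Learning to error $\varepsilon$ means achieving $\mathrm{err}(\widehat K)\le\varepsilon$ with probability at least $2/3$.

## 3 An Adversarial Filtering Objective

Suppose we can sample from a trusted distribution $Q$ supported in $K$ and from a test distribution $D$. We want a convex set that keeps nearly all of $Q$ and nearly none of the part of $D$ that lies outside $K$.

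**The class of penalties.** Let $\mathcal C_k$ be the convex cone of polynomials $g$ of degree at most $2k+2$ such that both $g(x)$ and $y^\top\nabla^2g(x)y$ are sums of squares. Every $g\in\mathcal C_k$ is nonnegative and convex. Define $\mathrm{size}(g)$ as the least value of $\operatorname{tr}G_1+\operatorname{tr}G_2$, where $G_1,G_2\succeq0$ are Gram matrices of these two polynomials in the monomial bases. This function is subadditive and positively homogeneous.

**The game.** Draw $x_1,\dots,x_N\sim Q$ and $z_1,\dots,z_N\sim D$. The learner accepts $z_i$ with weight $w_i$. An adversary charges $g(z_i)$ for each accepted point, but pays for the values of $g$ on trusted points:
$$\max_{w\in[0,1]^N}\ \inf_{g\in\mathcal C_k}\Big\{\frac1N\sum_{i}w_i\big(2-g(z_i)\big)+\mathcal L(g)\Big\},\qquad \mathcal L(g)=\frac{3}{\eta N}\sum_i g(x_i)+\frac{\xi}{\Gamma}\,\mathrm{size}(g).$$
Here $0<\xi\le\eta$ are accuracy parameters and $\Gamma$ is large. The last term only keeps the optimization bounded.

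The payoff is linear in $w$ and convex in $g$, so the players can be exchanged. Maximizing over $w$ then leaves a semidefinite program:
$$\min_{g\in\mathcal C_k}\ \Phi(g):=\frac1N\sum_i\big(2-g(z_i)\big)_++\mathcal L(g).\tag{1}$$

> **Algorithm 1: $\mathsf{Filter}(Q,D)$**
> 1. Draw $N=\lceil C_3((n+1)^{2k+2}+\log(1/\eta))/\xi^2\rceil$ points from each of $Q$ and $D$, where $C_3$ is a large absolute constant.
> 2. Find $\widehat g\in\mathcal C_k$ with $\Phi(\widehat g)\le\inf\Phi+\xi$.
> 3. Return the closed convex set $F=\{x:\widehat g(x)\le1\}$.

**Lemma 3.1 (Guarantee of the filter).** *Fix $g^\star\in\mathcal C_k$ with $\mathrm{size}(g^\star)\le\Gamma$. With probability at least $1-2\eta$,*
$$Q(F)\ge1-2\eta\qquad\text{and}\qquad D\big(F\cap\{g^\star\ge1\}\big)\le3\eta^{-2}\,\mathbb E_Qg^\star+3\xi .$$

*Proof.* See Appendix A.3. ∎

**Remark 3.2 (Comparison with Goel et al., 2024).** Filters based on arbitrary squared polynomials need not return convex sets. Our first hypothesis is exponentially larger than $K$, so we cannot sample later hypotheses by rejection. Restricting the adversary to $\mathcal C_k$ keeps them convex, and random walks can then sample them.

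## 4 A Two-phase Learning Algorithm

Let $\lambda_n=\mathrm{polylog}(n)\ge1$ be the quantity in Fact A.3. We set
$$\gamma=\frac{\varepsilon}{8n},\qquad R=\lceil n\log_2(60n)\rceil+1,\qquad \ell=C_1\log\frac{mn}{\varepsilon},\qquad \eta=\frac{\varepsilon}{10^4R\ell},\qquad \Lambda=3\lambda_n\log\frac1\eta,$$
$$\kappa=16\ell(\ell+\gamma^{-1/2}),\qquad k=\lceil128\Lambda\kappa\rceil,\qquad J=\lceil\log_2\log_2\kappa\rceil,\qquad \xi=\eta e^{-k},\qquad\Gamma=n^{C_2k}.$$
Each of $\Lambda,k,1/\eta,1/\gamma$ is bounded by a fixed polynomial in $mn\ell/\varepsilon$. We can therefore choose the absolute constant $C_1$ so that
$$1200\,m\,(64\Lambda k)^2(\eta\gamma)^{-2}\le e^{\ell}.\tag{2}$$
In particular $J\le\ell\le k$. The absolute constant $C_2$ is chosen large enough for Lemmas 4.2 and A.6.

> **Algorithm 2: Learning a spectrahedron**
> 1. **Rounding.** Draw $\mathrm{poly}(n)$ samples. Change coordinates so that their mean is $0$ and their covariance is $I$.
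> 2. **Phase I (mirror filtering).** Let $D^-$ be the law of $-X/\Lambda$ for $X\sim P$, and let $S_0=\mathbb R^n$. For $j=0,\dots,J-1$, set
> $$F_j=\mathsf{Filter}(P(\cdot\mid S_j),D^-),\qquad S_{j+1}=-\Lambda F_j.$$
> 3. **Phase II (volume reduction).** Let $K_0=3nB$. For $i=0,\dots,R-1$, set
> $$K_{i+1}=K_i\cap\mathsf{Filter}\big(P(\cdot\mid S_J),\mathrm{Unif}(K_i)\big).$$
> 4. Return $K_R$ in the original coordinates.

The analysis tracks how rarely the reflection of a trusted point lands far outside $K$.

**Definition 4.1 (Balance).** A distribution $Q$ is *$L$-balanced* if it is log-concave, is supported in $K$, and satisfies $Q(\{x:-x\notin2\Lambda K\})\le e^{-L}$.

**Lemma 4.2 (A convex witness).** *Let $K\supseteq B/20$ be a spectrahedron of size $m$. Let $Q$ be $L$-balanced with $2\le L\le k$, and let $t\in[\gamma,1]$. There is $g^\star\in\mathcal C_k$ with $\mathrm{size}(g^\star)\le\Gamma$ such that $g^\star\ge1$ outside $(1+t)K$ and*
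$$\mathbb E_Qg^\star\le96\,m\,(64\Lambda k)^2\gamma^{-2}\exp\big(-\sqrt{\kappa Lt}\big).$$

*Proof.* See Appendix A.3. ∎

**Why is Phase I needed?** To control volume we must take $t=\gamma\asymp\varepsilon/n$. The raw distribution $P$ may be only polylogarithmically balanced, as happens for a simplex. Lemma 4.2 would then need $\kappa$ to be nearly $n/\varepsilon$, which gives exponential time.

Phase I instead applies the lemma with $t=1$ to reflected samples. Each pass improves the balance from $L$ to $\frac12\sqrt{\kappa L}$. After $J$ passes we have $L\asymp\kappa$, and the exponent in Lemma 4.2 is of order $\kappa\sqrt\gamma$. A degree of about $\gamma^{-1/2}$ then suffices.

## 5 Theoretical Analysis

Section 5.1 gives the guarantee of Algorithm 2. Section 5.2 gives the matching SQ lower bound, and Section 5.3 treats unrestricted learners.

### 5.1 Accuracy and Running Time of Algorithm 2

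**Theorem 5.1 (Learning spectrahedra).** *Let $K\subset\mathbb R^n$ be a spectrahedron of size $m$. With probability at least $0.9$, Algorithm 2 returns a convex body $\widehat K$ with $\mathrm{err}(\widehat K)\le\varepsilon$. The number of samples, the running time, and the time to test membership in $\widehat K$ are all at most*
$$n^{O(k)}=\exp\Big(\sqrt{n/\varepsilon}\cdot\mathrm{polylog}(mn/\varepsilon)\Big).$$

*Proof.* See Appendix A.2. ∎

**Corollary 5.2 (Volume and sampling).** *Within the same bound, one can estimate $\mathrm{vol}(K)$ to a factor $1\pm O(\varepsilon)$ and build a sampler within total variation distance $O(\varepsilon)$ of $P$.*

*Proof.* In the rounded coordinates, the proof of Theorem 5.1 gives $B/20\subseteq\widehat K\subseteq3nB$. Apply Fact A.4 to $\widehat K$. ∎

**Remark 5.3 (Polynomially many samples suffice).** A symmetric matrix is positive semidefinite exactly when the elementary symmetric functions of its eigenvalues are nonnegative. Spectrahedra of size $m$ therefore have VC dimension $O(nm^2\log m)$ by Goldberg and Jerrum (1995). It follows that a spectrahedron of nearly minimal volume containing $\widetilde O(nm^2/\varepsilon)$ samples has error at most $\varepsilon$. The next two theorems thus describe a purely computational barrier.

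### 5.2 A Matching Lower Bound for Statistical Queries

**Theorem 5.4 (SQ lower bound).** *There are absolute constants $c,C,n_0>0$ such that the following holds for $n\ge n_0$ and $1/n\le\varepsilon\le1/4$. Suppose an SQ algorithm learns $\mathrm{Unif}(K)$ to total variation distance $\varepsilon$, with probability $2/3$, for every body $K\subset\mathbb R^n$ defined by at most $Cn$ convex quadratic inequalities. Then it makes at least $e^{c\sqrt{n/\varepsilon}}$ queries or uses tolerance at most $e^{-c\sqrt{n/\varepsilon}}$.*

*Proof.* See Appendix B.2. ∎

These bodies are spectrahedra of size $O(n^2)$, so Theorem 5.1 learns them in time $\exp(\sqrt{n/\varepsilon}\cdot\mathrm{polylog}\,n)$.

### 5.3 Lower Bounds for Arbitrary Learners

The continuous learning with errors problem $\mathrm{CLWE}_{\beta,\omega}$ in dimension $d$ provides pairs $(y,z)$, where $y\sim N(0,I_d/2\pi)$. The task is to distinguish two cases.

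- In the *null* case, $z$ is uniform modulo $1$ and independent of $y$.
- In the *planted* case, $z=\omega\langle w,y\rangle+e \bmod 1$, where $w$ is a hidden uniform unit vector and $e\sim N(0,\beta^2/2\pi)$.

Let $\omega\ge2\sqrt d$, $\beta\in(0,1)$ and $\omega/\beta\le\mathrm{poly}(d)$. Bruna et al. (2021) prove that a polynomial-time distinguisher then yields polynomial-time quantum algorithms that approximate the worst-case lattice problems GapSVP and SIVP within polynomial factors.

**Theorem 5.5 (Cryptographic hardness).** *Unless such quantum algorithms exist, no polynomial-time algorithm learns bodies defined by $Cn$ convex quadratic inequalities to error $1/50$. This holds for any representation of hypotheses in which membership can be evaluated in polynomial time.*

*Proof.* See Appendix B.3. ∎

**Proposition 5.6 (General bodies).** *There is an absolute constant $\varepsilon_0>0$ such that learning arbitrary convex bodies in $\mathbb R^n$ to error $\varepsilon_0$ requires $e^{\Omega(n)}$ uniform samples.*

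*Proof.* See Appendix B.4. The proof uses random cuts of a ball, in the manner of Nazarov (2003) and Eldan (2011). ∎

## 6 Conclusions

Spectrahedra of polynomial size can be learned from uniform samples in time $\exp(\widetilde O(\sqrt{n/\varepsilon}))$, and no SQ learner improves this exponent beyond logarithmic factors. The lower bound already holds for convex quadratic constraints. For unrestricted algorithms we prove only superpolynomial hardness. Our hard instances use curvature, so they do not decide the question of Goyal and Rademacher on polynomial-time learning of polytopes. It also remains open whether the learner can return a spectrahedron of size $\mathrm{poly}(m,n)$ in the same time.

## References

- J. Alman, S. Patel, R. Servedio (2026). Learning functions of halfspaces. arXiv:2603.08700.
- J. Anderson, N. Goyal, L. Rademacher (2013). Efficient learning of simplices. *COLT*.
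- P. Bizeul, B. Klartag (2025). Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. arXiv preprint.
- C. Borell (1974). Convex measures on locally convex spaces. *Ark. Mat.*
- J. Bruna, O. Regev, M. J. Song, Y. Tang (2021). Continuous LWE. *STOC*.
- I. Diakonikolas, D. Kane, M. Ma, L. Ren, T. Tran (2026). Beyond multi-index models: learning intersections of degree-2 PTFs. arXiv:2611.05114.
- I. Diakonikolas, D. Kane, A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- M. Dyer, A. Frieze, R. Kannan (1991). A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM*.
- R. Eldan (2011). A polynomial number of random points does not determine the volume of a convex body. *Discrete Comput. Geom.*
- A. Frieze, M. Jerrum, R. Kannan (1996). Learning linear transformations. *FOCS*.
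- S. Goel, A. Shetty, K. Stavropoulos, A. Vasilyan (2024). Tolerant algorithms for learning with arbitrary covariate shift. *NeurIPS*.
- P. Goldberg, M. Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*.
- S. Goldwasser, A. Kalai, Y. Kalai, O. Montasser (2020). Beyond perturbations: learning guarantees with arbitrary adversarial test examples. *NeurIPS*.
- N. Goyal, L. Rademacher (2009). Learning convex bodies is hard. *COLT*.
- J. W. Helton, J. Nie (2010). Semidefinite representation of convex sets. *Math. Program.*
- V. Kanade, J. Thaler (2014). Distribution-independent reliable learning. *COLT*.
- R. Kannan, L. Lovász, M. Simonovits (1995). Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*
- M. Kearns (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM*.
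- A. Klivans, R. O'Donnell, R. Servedio (2008). Learning geometric concepts via Gaussian surface area. *FOCS*.
- A. Klivans, R. Servedio (2008). Learning intersections of halfspaces with a margin. *J. Comput. Syst. Sci.*
- L. Lovász, S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*.
- A. Magnani, S. Lall, S. Boyd (2005). Tractable fitting with convex polynomials via sum-of-squares. *CDC*.
- F. Nazarov (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *GAFA Seminar Notes*.
- S. Patel, S. Vempala (2026). Tight bounds for learning polyhedra with a margin. arXiv:2604.14614.

## A Proofs for the Upper Bound

### A.1 Facts from Convex Geometry

**Fact A.1 (Borell, 1974).** If $Q$ is log-concave, $E=-E$ is convex, and $Q(E)\ge1-p$ with $p<1/2$, then $1-Q(sE)\le(p/(1-p))^{(s+1)/2}$ for all $s\ge1$.

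**Fact A.2 (Lovász and Vempala, 2007; Kannan, Lovász and Simonovits, 1995).** For a log-concave distribution, every halfspace containing the mean has mass at least $1/e$. A one-dimensional marginal of variance $v$ has density at most $v^{-1/2}$. An isotropic convex body lies in $(n+1)B$.

**Fact A.3 (Partial containment; Bizeul and Klartag, 2025).** There are absolute constants $C,\alpha$ such that $\lambda_n=C\log^\alpha(n+1)\ge1$ has the following property. For any isotropic convex bodies $K',K''\subset\mathbb R^n$,
$$\mathrm{vol}(K'\cap\lambda_nK'')\ge0.99\,\mathrm{vol}(K').$$
We use only the case $K''=-K'$. By linear invariance, this case holds for every body $K'$ with centroid $0$.

**Fact A.4 (Dyer, Frieze and Kannan, 1991; Lovász and Vempala, 2007).** Suppose a convex body between $B/20$ and $3nB$ is given by a membership oracle. With $\mathrm{poly}(n,1/\zeta)$ operations and oracle calls, one can sample from it within total variation distance $\zeta$. At the same cost one can estimate its volume to a factor $1\pm\zeta$ with probability $0.99$.

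### A.2 Proof of Theorem 5.1

**Rounding.** In isotropic coordinates $|X|\le n+1$. By Chebyshev's inequality, $\mathrm{poly}(n)$ samples therefore estimate the mean and covariance to any constant accuracy. With probability $0.99$, the centroid $\bar x$ and covariance $\Sigma$ of $P$ in the new coordinates satisfy
$$|\bar x|\le0.01,\qquad I/2\preceq\Sigma\preceq2I.\tag{3}$$
Assume (3) from now on. Fact A.2 gives $K\subseteq3nB$.

Fact A.2 also shows that every halfspace containing a point within $0.08$ of $\bar x$ has mass at least $1/e-0.08\sqrt2>1/4$. By separation,
$$\text{every closed convex set }F\text{ with }P(F)\ge3/4\text{ contains }B/20.\tag{4}$$

**One call to the filter.** Let $Q$ be $L$-balanced with $2\le L\le k$, and fix $t\in[\gamma,1]$. Combine Lemma 3.1, Lemma 4.2 and (2). With probability at least $1-2\eta$, the set $F=\mathsf{Filter}(Q,D)$ satisfies
$$Q(F)\ge1-2\eta,\qquad D\big(F\setminus(1+t)K\big)\le\tfrac14e^{\ell-\sqrt{\kappa Lt}}+\tfrac14e^{-k}.\tag{5}$$
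Each call uses fresh samples. We assume below that (5) holds at every call, which fails with probability at most $2\eta(J+R)\le0.01$.

**Phase I.** Define $L_0=2$ and $L_{j+1}=\frac12\sqrt{\kappa L_j}$. Then $L_j=\frac\kappa4(8/\kappa)^{2^{-j}}$, so
$$2\le L_j\le\kappa/4\le k\qquad\text{and}\qquad L_J\ge\kappa/8.$$
We prove by induction that $P(S_j)\ge1-\eta$ and that $P(\cdot\mid S_j)$ is $L_j$-balanced. Log-concavity always holds, because $K\cap S_j$ is convex.

For $j=0$, apply Lemma A.5 with $F=\mathbb R^n$. It gives $P(-X\notin\Lambda K)\le\eta\le e^{-2}$.

Assume the claim for $j$. By (5), $P(F_j)\ge(1-\eta)(1-2\eta)\ge1-3\eta$. Lemma A.5 then gives
$$P(S_{j+1})=P(-X/\Lambda\in F_j)\ge1-\eta.$$
Next use (5) with $t=1$, noting that $\sqrt{\kappa L_j}\ge2\ell$:
$$P(-X\notin2\Lambda K\mid S_{j+1})=\frac{D^-(F_j\setminus2K)}{P(S_{j+1})}\le\tfrac12e^{\ell-\sqrt{\kappa L_j}}+\tfrac12e^{-k}\le e^{-L_{j+1}}.$$
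This completes the induction.

**Phase II.** We have $K\subseteq K_0$, and each filter removes at most $2\eta$ of $P(\cdot\mid S_J)$. Hence, for all $i\le R$,
$$P(K_i)\ge1-\eta-2\eta R\ge1-\varepsilon/4.\tag{6}$$
By (4), every $K_i$ contains $B/20$.

Now use (5) with $t=\gamma$. Since $\sqrt{\kappa L_J\gamma}\ge\kappa\sqrt\gamma/3\ge2\ell$, the second bound in (5) is at most $e^{-\ell}\le\varepsilon/16$. The ratios $v_i=\mathrm{vol}(K_i)/\mathrm{vol}(K)$ therefore satisfy
$$v_{i+1}\le(1+\gamma)^n+\frac{\varepsilon}{16}v_i\le1+\frac\varepsilon4+\frac{\varepsilon}{16}v_i,\qquad v_0\le(60n)^n.$$
Unrolling the recursion gives
$$v_R\le\frac{1+\varepsilon/4}{1-\varepsilon/16}+\Big(\frac{\varepsilon}{16}\Big)^Rv_0\le1+\frac\varepsilon2.$$
Together with (6), this yields $\mathrm{err}(K_R)=v_R+1-2P(K_R)\le\varepsilon$.

**Running time.** By (2), $N=n^{O(k)}$. We sample $P(\cdot\mid S_j)$ by rejection. As $P(S_j)\ge1-\eta$, a budget of $2N$ draws per call suffices, except with total probability $0.01$.

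We sample $K_i$ by Fact A.4 with $\zeta=1/(100NR)$. These samples can be coupled to exact ones, except with total probability $0.01$.

Each instance of (1) is solved in time $n^{O(k)}$ by Lemma A.6. There are $J+R$ instances, and the total failure probability is below $0.1$. ∎

### A.3 Technical Lemmas

**Proof of Lemma 3.1.** The sets $\{g\le1\}$ with $\deg g\le2k+2$ have VC dimension at most $(n+1)^{2k+2}$. So do their intersections with the fixed set $\{g^\star\ge1\}$. By the VC inequality, with probability $1-\eta$ the empirical measures $\widehat Q,\widehat D$ are within $\xi$ of $Q,D$ on all these sets. By Markov's inequality, $\mathbb E_{\widehat Q}g^\star\le\mathbb E_Qg^\star/\eta$ with probability $1-\eta$. Assume both events.

First compare $\widehat g$ with $0$. This gives $\frac3\eta\mathbb E_{\widehat Q}\widehat g\le\Phi(0)+\xi\le3$. Hence $\widehat Q(\widehat g>1)\le\eta$, and $Q(F)\ge1-2\eta$.

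Next compare $\widehat g$ with $\widehat g+g^\star\in\mathcal C_k$. Since $g^\star\ge0$, we have pointwise
$$(2-\widehat g)_+-(2-\widehat g-g^\star)_+\ge\mathbf 1\{\widehat g\le1,\ g^\star\ge1\}.$$
Also $\mathcal L(\widehat g+g^\star)-\mathcal L(\widehat g)\le\frac3\eta\mathbb E_{\widehat Q}g^\star+\xi$. The inequality $\Phi(\widehat g)\le\Phi(\widehat g+g^\star)+\xi$ thus implies
$$\widehat D(F\cap\{g^\star\ge1\})\le3\eta^{-2}\mathbb E_Qg^\star+2\xi.$$
Passing from $\widehat D$ to $D$ adds $\xi$. ∎

**Proof of Lemma 4.2.**

*Normal form.* Since $0$ is interior to $K$, we have $H_0\pm\delta H_i\succeq0$ for small $\delta>0$. This forces $\ker H_0\subseteq\ker H_i$. Restrict to the range of $H_0$ and conjugate by $H_0^{-1/2}$. We obtain
$$K=\{x:A(x)\preceq I\},\qquad A(x)=\sum_ix_iA_i,$$
with symmetric matrices of size at most $m$. Then $K\cap-K=\{x:\|A(x)\|\le1\}$, and so $\|A_i\|\le20$.

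*Definition of the witness.* Let $b=128\Lambda k/L\in[128,64\Lambda k]$, and let $T_k$ be the Chebyshev polynomial of degree $k$. Define
$$q(u)=T_k\Big(1+\frac{2(u-1)}b\Big),\qquad\psi(s)=\int_1^s(s-u)\,q(u)^2\,du,\qquad g^\star(x)=\frac{\operatorname{tr}\psi(A(x))}{\psi(1+t)}.$$
The polynomial $\psi$ has degree $2k+2$ and satisfies $\psi''=q^2$. It is nonnegative on $\mathbb R$ and increasing on $[1,\infty)$. Outside $(1+t)K$ the matrix $A(x)$ has an eigenvalue above $1+t$, so $g^\star\ge1$ there.

*Membership in the cone.* Write $\psi=p_1^2+p_2^2$ with real univariate polynomials. Then
$$\operatorname{tr}\psi(A(x))=\|p_1(A(x))\|_F^2+\|p_2(A(x))\|_F^2$$
is a sum of squares.

For the Hessian, let $s_i$ be the eigenvalues of $A(x)$, and let $Y_{ij}$ be the entries of $A(y)$ in an orthonormal eigenbasis. For $\theta\in[0,1]$, let $\mathcal A_{x,\theta}$ be the linear map $Y\mapsto\theta A(x)Y+(1-\theta)YA(x)$. Then
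$$\frac{d^2}{dh^2}\operatorname{tr}\psi(A(x+hy))\Big|_{h=0}=\sum_{i,j}Y_{ij}^2\int_0^1\psi''\big(\theta s_i+(1-\theta)s_j\big)\,d\theta=\int_0^1\big\|q(\mathcal A_{x,\theta})A(y)\big\|_F^2\,d\theta.$$
The first equality is linear in $\psi$. For a monomial $s^r$, both sides equal $r\sum_{a=0}^{r-2}\sum_{i,j}s_i^as_j^{r-2-a}Y_{ij}^2$. The second equality holds because $\mathcal A_{x,\theta}$ multiplies the $(i,j)$ entry by $\theta s_i+(1-\theta)s_j$.

The last integrand is a sum of squares of polynomials in $(x,y)$, and it is a polynomial in $\theta$. Gaussian quadrature writes the integral as a finite convex combination of its values. Hence $g^\star\in\mathcal C_k$.

*Lower bound on the normalization.* For $0\le z\le1/2$ we have $T_k(1+z)^2\ge\frac14(1+\sqrt{2z})^{2k}\ge\frac14e^{k\sqrt z}$. Integrating over $u\in[1+t/2,1+t]$ gives
$$\psi(1+t)\ge\frac{t^2}{8}T_k(1+t/b)^2\ge\frac{\gamma^2}{32}e^{k\sqrt{t/b}}\ge\frac{\gamma^2}{32}e^{\sqrt{\kappa Lt}}.\tag{7}$$

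*Upper bound on the expectation.* For $X\sim Q$ put $V=(1+\|A(X)\|)/b$. All eigenvalues of $A(X)$ lie in $[1-bV,1]$.

- If $V\le1$, then $|q|\le1$ and $\psi\le b^2/2$ on this interval.
- If $V>1$, then $|q|\le(4V)^k\le e^{2kV}$ and $\psi\le\frac12b^2V^2e^{4kV}$ on this interval.

Balance says that $Q(\|A(X)\|>2\Lambda)\le e^{-L}$. Since $L\ge2$, Fact A.1 gives $Q(\|A(X)\|>2\Lambda s)\le e^{-Ls/4}$ for $s\ge1$. For $v\ge1$, the event $V>v$ implies $\|A(X)\|>bv/2=2\Lambda\cdot32kv/L$. Therefore $Q(V>v)\le e^{-8kv}$, and
$$\mathbb E\big[V^2e^{4kV};V>1\big]\le\sum_{j\ge1}(j+1)^2e^{4k(j+1)-8kj}\le5.$$
It follows that $\mathbb E_Q\operatorname{tr}\psi(A(X))\le3mb^2$. Dividing by (7) gives the claimed bound.

*Size.* On $[-1,1]$ we have $|q|\le1$ and $|p_1|,|p_2|\le\sqrt2$. The coefficients of these three polynomials are therefore $2^{O(k)}$. As $\|A_i\|\le20$, every entry of $p_1(A(x))$, $p_2(A(x))$ and $q(\mathcal A_{x,\theta})A(y)$ has coefficient norm $n^{O(k)}$. By (7) and (2),
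$$\mathrm{size}(g^\star)\le m^2\gamma^{-2}n^{O(k)}\le n^{C_2k}$$
for a large absolute constant $C_2$. ∎

**Lemma A.5 (Large convex sets contain reflected samples).** *Assume (3). If $F$ is closed and convex with $P(F)\ge1-3\eta$, then $P(-X/\Lambda\notin K\cap F)\le\eta$.*

*Proof.* Let $K'=K\cap F$ have centroid $\bar x'$. By Cauchy–Schwarz and $\eta\le10^{-4}$,
$$|\bar x'-\bar x|\le\frac{\sqrt{6\eta}}{1-3\eta}\le0.04.$$
Thus $|\bar x'|\le1/20$. By (4), both $0$ and $-\bar x'$ lie in $K'$.

Apply Fact A.3 to $K'-\bar x'$. For at least $99\%$ of the points $x\in K'$, there is $y\in K'$ with $x-\bar x'=-\lambda_n(y-\bar x')$. For such $x$, convexity gives
$$-x=\lambda_ny+(\lambda_n+1)(-\bar x')\in3\lambda_nK'.$$
So the symmetric convex set $3\lambda_n(K'\cap-K')$ has $P$-mass at least $0.9$. Fact A.1 with $s=\log(1/\eta)$ shows that $\Lambda(K'\cap-K')$ has mass at least $1-\eta$. ∎

**Lemma A.6 (Solving the filter program).** *If all sample points lie in $3nB$, then Step 2 of Algorithm 1 takes time $n^{O(k)}$.*

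*Proof.* We optimize over pairs $(G_1,G_2)$ of positive semidefinite matrices. They are indexed by the monomials $x^\alpha$ with $|\alpha|\le k+1$ and $y_ix^\alpha$ with $|\alpha|\le k$, respectively. The pair must lie in the linear subspace where $G_2$ represents the Hessian form of the polynomial represented by $G_1$.

Since $\Phi(0)=2$, we may impose $\operatorname{tr}G_1+\operatorname{tr}G_2\le3\Gamma/\xi$. The polynomial $(1+|x|^2)^{k+1}$ has Hessian form
$$2(k+1)(1+|x|^2)^k|y|^2+4k(k+1)(1+|x|^2)^{k-1}\langle x,y\rangle^2.$$
It therefore has Gram matrices $G_1,G_2\succeq I$ of trace $n^{O(k)}$. For large $C_2$, the feasible set contains a unit ball of the subspace around this pair.

The dimension, the diameter of the feasible set, the range of the convex objective, and $1/\xi$ are all $n^{O(k)}$. The ellipsoid method returns a feasible $\xi$-optimal point in time $n^{O(k)}$. ∎

## B Proofs for the Lower Bounds

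### B.1 A Ball with Hidden Ridges

Let $d$ be a large odd integer. Put $c_0=10^{-6}$ and $\Delta=c_0/d$. For a unit vector $w\in\mathbb R^d$, define
$$K_w=\Big\{x\in\mathbb R^d:\ |x|^2\le1+\tfrac12\big(\langle w,x\rangle-j\Delta\big)^2\ \text{ for all integers }|j|\le2/\Delta\Big\}.$$
Since $I-\frac12ww^\top\succ0$, this is an intersection of $O(d)$ ellipsoids.

The constraint $j=0$ gives $|x|\le\sqrt2$. Hence the multiple of $\Delta$ nearest to $\langle w,x\rangle$ is always among those listed. Writing $\|\cdot\|_{\mathbb Z}$ for the distance to the nearest integer,
$$x\in K_w\iff|x|^2\le1+\tfrac{\Delta^2}2\big\|\langle w,x\rangle/\Delta\big\|_{\mathbb Z}^2.$$
Thus $B\subseteq K_w\subseteq\rho_+B$, where $\rho_+^2=1+\Delta^2/8$. The volume $V_0$ of $K_w$ does not depend on $w$. Since $\rho_+^d\le2$, it lies between $\mathrm{vol}(B)$ and $2\,\mathrm{vol}(B)$.

Call $\{1<|x|\le\rho_+\}$ the *shell*. For a radius $\rho$ in the shell, put
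$$\theta(\rho)=\sqrt{2(\rho^2-1)}/\Delta\in(0,1/2].$$
For a unit vector $u$, the point $\rho u$ lies in $K_w$ exactly when $\|\rho\langle w,u\rangle/\Delta\|_{\mathbb Z}\ge\theta(\rho)$.

Define $p(x)=1$ on $B$, $p(x)=1-2\theta(|x|)$ on the shell, and $p(x)=0$ elsewhere. Finally, let $\sigma=2^{1-d/2}$ and $a=c_0^2/1000$.

**Lemma B.1 (A fixed query does not see the ridges).** *For uniform $w$ and any measurable $\phi:\mathbb R^d\to[-1,1]$,*
$$\mathbb E_w\Big(\frac1{V_0}\int_{K_w}\phi-\frac1{V_0}\int\phi\,p\Big)^2\le\sigma^2.$$

*Proof.* Fix a radius $\rho$ in the shell and let
$$h(s)=\mathbf 1\{\|\rho s/\Delta\|_{\mathbb Z}\ge\theta(\rho)\}-(1-2\theta(\rho)).$$
This function is bounded by $1$, has period at most $\Delta$, and has mean zero over a period. We claim that the operator $f\mapsto\mathbb E_u[f(u)h(\langle\cdot,u\rangle)]$ has norm at most $\sigma$ on $L^2(S^{d-1})$. The lemma follows by integrating over $\rho$ with Minkowski's inequality, because the shell has volume at most $V_0$.

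Put $r=(d-3)/2$. A coordinate of a uniform unit vector has density $f_d(s)=c_d(1-s^2)^r$, where $c_d\le d$. By the Funk–Hecke formula, the operator acts on spherical harmonics of degree $j$ as the scalar
$$\nu_j=\int_{-1}^1h(s)Z_j(s)f_d(s)\,ds.$$
Here $Z_j$ is the Gegenbauer polynomial with $Z_j(1)=1$. It satisfies $|Z_j|\le1$ on $[-1,1]$ and $\int Z_j^2f_d=1/N_j$, where $N_j\ge\binom{j+d-2}{d-2}$ is the dimension of the space of harmonics.

For $j>d$ we have $N_j\ge2^{d-2}$. Cauchy–Schwarz gives $|\nu_j|\le\sigma$.

For $j\le d$, the polynomial $W=Z_jf_d$ has degree at most $2d$, is bounded by $d$ on $[-1,1]$, and vanishes to order $r$ at $\pm1$. Bernstein's growth inequality gives $|W(z)|\le d\,5^{2d}$ for complex $|z|\le2$. By Cauchy's estimate, $|W^{(r)}|\le r!\,d\,25^d$ on $[-1,1]$.

The $r$-th mean-zero periodic antiderivative of $h$ is bounded by $\Delta^r$. Integrating by parts $r$ times produces no boundary terms. Using $d/3\le r\le d/2$, we get
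$$|\nu_j|\le2d\,25^d\,\Delta^rr!\le2d\,25^d(c_0/2)^{d/3}\le2d\,5^{-d}\le\sigma.\qquad∎$$

**Lemma B.2 (Separation).** *Let $w,w'$ be independent and uniform, and let $\delta(w,w')=1-\mathrm{vol}(K_w\cap K_{w'})/V_0$. Then $\Pr[\delta(w,w')<a/d]\le(3\sigma d/a)^2$.*

*Proof.* Apply Lemma B.1 three times: to $\phi=\mathbf 1_{K_w}$ with direction $w'$, to $\phi=p$, and to $\phi=1$. The triangle inequality gives
$$\Big\|\delta(w,w')-\frac1{V_0}\int p(1-p)\Big\|_{L^2}\le3\sigma.$$
Where $\theta(|x|)\in[1/8,3/8]$, we have $p(1-p)\ge3/16$. On this region $|x|^2$ ranges over an interval of length $\Delta^2/16$ above $1$, so the region has volume at least $\mathrm{vol}(B)\,d\Delta^2/32$. Hence
$$\frac1{V_0}\int p(1-p)\ge\frac{3d\Delta^2}{1024}\ge\frac{2a}d.$$
Chebyshev's inequality completes the proof. ∎

### B.2 Proof of Theorem 5.4

Let $d$ be the largest odd integer at most $\frac14\sqrt{an/\varepsilon}$, and let $M=\lceil8\varepsilon d/a\rceil$. For large $n$ we have $d=\Theta(\sqrt{n/\varepsilon})$ and $M=O(d)$. Since $\varepsilon\ge1/n$, we also have $Md\le n/2+d\le n$.

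For independent uniform directions $\mathbf w=(w_1,\dots,w_M)$, set
$$K_{\mathbf w}=K_{w_1}\times\dots\times K_{w_M}\times[-1,1]^{n-Md}.$$
This body is defined by $O(n)$ convex quadratic inequalities. Let $P_{\mathbf w}$ be its uniform distribution.

**The answers can ignore $\mathbf w$.** Fix a query $\phi$ and all directions except $w_i$. Integrating $\phi$ over the other factors leaves a function of block $i$ bounded by $1$. By Lemma B.1, the conditional variance of $\mathbb E_{P_{\mathbf w}}\phi$ is at most $\sigma^2$. The Efron–Stein inequality then gives
$$\mathrm{Var}_{\mathbf w}(\mathbb E_{P_{\mathbf w}}\phi)\le M\sigma^2.$$

Consider the oracle that returns $\mathbb E_{\mathbf w}\mathbb E_{P_{\mathbf w}}\phi$ whenever this is a valid answer, and the true expectation otherwise. Suppose the algorithm makes at most $2^{d/8}$ queries with tolerance $\tau\ge2^{-d/8}$.

Fix its internal randomness and run it on the averaged answers. The resulting queries and output $\widehat P$ do not depend on $\mathbf w$. By Chebyshev's inequality, the actual run differs from this one with probability at most $2^{d/8}M\sigma^2/\tau^2=o(1)$.

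**A fixed output is rarely correct.** Let $\pi=\Pr[\mathrm{TV}(\widehat P,P_{\mathbf w})\le\varepsilon]$. For an independent copy $\mathbf w'$, the triangle inequality gives
$$\pi^2\le\Pr[\mathrm{TV}(P_{\mathbf w},P_{\mathbf w'})\le2\varepsilon].$$
By Lemma B.2, except with probability $M(3\sigma d/a)^2=o(1)$,
$$\mathrm{TV}(P_{\mathbf w},P_{\mathbf w'})=1-\prod_{i=1}^M\big(1-\delta(w_i,w_i')\big)\ge1-e^{-aM/d}\ge1-e^{-8\varepsilon}>2\varepsilon.$$
So $\pi=o(1)$. The success probability averaged over $\mathbf w$ is $o(1)$, a contradiction. ∎

### B.3 Proof of Theorem 5.5

Let $p_0=1-\rho_+^{-d}=\Theta(1/d)$ be the probability that a uniform point of $\rho_+B$ lies in the shell. Put $M=\lfloor1/p_0\rfloor$ and $n=Md$. Suppose a learner and its hypotheses run in time $T=\mathrm{poly}(n)$, where $T\ge n$. Set
$$y_0=\sqrt{d/2\pi},\qquad\omega=\frac1{\Delta y_0}\ge2\sqrt d,\qquad\beta=(nT)^{-2}.$$
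We build a polynomial-time distinguisher for $\mathrm{CLWE}_{\beta,\omega}$.

**Labeled points for one block.** Draw $x$ uniformly from $\rho_+B$ and let $\rho=|x|$. If $\rho\le1$, output $(x,1)$. Otherwise, draw CLWE pairs $(y,z)$ until $\big||y|-\rho y_0\big|\le\beta/\omega$. With $u=y/|y|$, output the point $\rho u$ and the label $\mathbf 1\{\|z\|_{\mathbb Z}\ge\theta(\rho)\}$.

The density of $|y|$ is bounded below by a constant on $[y_0-1,y_0+1]$, so this takes $O(\omega/\beta)$ draws in expectation. Since $u$ is independent of $|y|$, the output point is uniform in $\rho_+B$.

In the null case, the label is a Bernoulli variable whose mean is $p$ evaluated at the output point.

In the planted case, $z$ is within $\beta+|e|$ of $\rho\langle w,u\rangle/\Delta$ modulo $1$. Given $\rho$, the latter variable has a unimodal density bounded by $\Delta d\le1$. Its reduction modulo $1$ therefore has density at most $3$. So the label equals $\mathbf 1\{\rho u\in K_w\}$ except with probability $O(\beta)$.

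**The distinguisher.** Concatenate $M$ independent blocks and take the conjunction of their labels. A label is positive with probability at least $(1-p_0)^M\ge1/3$. Generate $10T$ labeled points and run the learner on the positive ones, enforcing the time bound. Test its hypothesis on $n$ fresh labeled points. Declare "planted" if the empirical error is below $0.03$.

**Planted case.** All labels are correct for the body $K_w^M$, except with probability $O(MT\beta)=o(1)$. The learner thus receives uniform samples from a body with $O(n)$ convex quadratic constraints. With probability $2/3-o(1)$, its hypothesis errs on at most a $0.02$ fraction of $(\rho_+B)^M$, and we declare "planted".

**Null case.** Exactly one block lies in the shell with probability $1/e-o(1)$. Within the shell, $\theta^2$ is asymptotically uniform on $(0,1/4]$, so $\theta\in[1/8,3/8]$ with probability $1/2-o(1)$. On these events, the conditional mean of the label lies in $[1/4,3/4]$. Every hypothesis therefore has error at least $1/(8e)-o(1)>0.04$, and we declare "planted" with probability $o(1)$. ∎

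### B.4 Proof of Proposition 5.6

Let $s(h)$ be the normalized measure of the cap $\{v\in S^{n-1}:v_1>h\}$, and put $h_0=\sqrt3/2$. Take a Poisson process on the sphere with uniform intensity of total mass $1/s(h_0)$. Let $K$ consist of the points $x\in B$ with $\langle v,x\rangle\le h_0$ for every point $v$ of the process.

A point $x\in B$ lies in $K$ exactly when the process misses the cap $\{v:\langle v,x\rangle>h_0\}$. This has probability $\pi(x)\ge1/e$.

Rescaling $1-t$ in $\int_h^1(1-t^2)^{(n-3)/2}dt$ shows that
$$s(h)\ge\Big(\frac{1-h}{1-h_0}\Big)^{(n-1)/2}s(h_0)\qquad\text{for }h_0\le h<1.$$
Hence $\pi(x)\le1-\Omega(1)$ whenever $|x|\ge1-1/n$, which holds on a constant fraction of $B$. So $\mathbb E_{x\sim\mathrm{Unif}(B)}\min(\pi(x),1-\pi(x))\ge c_1$ for an absolute constant $c_1>0$.

Draw $N=\lfloor e^{n/20}\rfloor$ training points and $n$ test points uniformly from $B$, labeled by membership in $K$. With probability at least $1-(N+n)^2e^{-n/8}=1-o(1)$, all pairwise angles exceed $\pi/3$. The associated caps have angular radius at most $\pi/6$, so they are then disjoint. Up to $o(1)$ in total variation, the labels are therefore independent Bernoulli variables with means $\pi(x)$.

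With probability $1-o(1)$, there are at least $N/4$ positive training points. Given $K$, they are independent and uniform on $K$, so we can run any learner that uses at most $N/4$ samples. By the independence of the labels, its hypothesis has test error at least $c_1/2$ with probability $1-o(1)$. A hypothesis with $\mathrm{err}\le c_1/8$ would have test error at most $c_1/4$ with probability $1-o(1)$. Hence no such learner achieves error $\varepsilon_0=c_1/8$. ∎
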